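\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eb}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Polynomial Instability under Higher Order Mixed Derivative Constraints\\ and Applications to Shape Constrained Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebair and Shen proved that the least squares B-spline estimator subject to $f^{(m)}\ge0$ is uniformly Lipschitz in the supremum norm, for every order $m$. We ask which constraints $\partial^\alpha f\ge0$ in several variables admit a consistent estimator, of any kind, with this property. They are exactly the constraints that involve one variable. For every mixed derivative, a shape preserving method of accuracy $\eps$ has Lipschitz constant at least of order $\log(1/\eps)/\log\log(1/\eps)$. Our main result shows that the loss depends drastically on the order of the constraint. In two variables a logarithm suffices for $\partial_1\partial_2f\ge0$, but a power of $1/\eps$ is unavoidable once both orders are at least three. A power is also unavoidable for every constraint involving three variables. The lower bounds hold for all designs and for arbitrarily smooth regression functions.
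\end{abstract}

\section{Introduction}

In shape constrained estimation, the fitted function must obey a qualitative condition exactly, whatever the data are. The map from the data to the fit is therefore nonlinear. A useful substitute for linearity is the \emph{uniform Lipschitz property}: the map is Lipschitz in the supremum norm, with a constant that does not grow with the sample size.

Two bodies of work provide such maps. The first analyzes particular spline estimators. The property was obtained for monotone and convex splines in \cite{SW,WS}. Lebair and Shen \cite{LS} extended it to the constraint $f^{(m)}\ge0$ for every $m$, using Shadrin's theorem on the orthogonal spline projector \cite{Sh}. That linear theorem extends to certain perturbed spline spaces \cite{KP}, but fails on planar triangulations \cite{Os}. The second body of work designs operators that impose a shape on a preliminary estimate. Chen et al.\ \cite{Ch} give sup-norm contractions that enforce monotonicity, convexity and quasi-convexity in any dimension. Pav\'on \cite{Pa} characterizes the polyhedra that admit a $1$-Lipschitz retraction in the $\ell_\infty$-norm. Thus one need not use least squares, and a counterexample for least squares would leave open whether a constraint can be imposed stably.

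The tensor product version of the constraint in \cite{LS} is $\partial^\alpha f\ge0$, where $\alpha$ is a multi-index. It is again expressed by the signs of differences of B-spline coefficients. Its first order cases underlie supermodular and entirely monotone regression \cite{HMRR,FGS}. This paper asks whether \emph{any} consistent estimator under this constraint is uniformly Lipschitz, and whether the order of the derivative is as harmless as it is in one variable. The results are as follows.

(1) Such an estimator exists if and only if $\alpha$ has exactly one nonzero entry. Sufficiency is the theorem of \cite{LS}. For every other $\alpha$ we prove a nearly logarithmic lower bound on the Lipschitz constant.

(2) In two variables the order matters. For $\alpha=(1,1)$, an explicit retraction onto the cone of $N\times N$ coefficient arrays has Lipschitz constant $O(\log N)$. If both entries of $\alpha$ are at least three, every retraction has Lipschitz constant at least $N^\gamma$ for some $\gamma>0$. A polynomial bound also holds, for all orders, when $\alpha$ has three or more nonzero entries. These lower bounds persist for maps that reproduce smooth functions only approximately.

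Section~\ref{sec:main} formulates the problem and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:app} draws the consequences for regression, and Section~\ref{sec:end} lists what remains open.

{\it Notation}. We write $\|\cdot\|$ for the supremum norm of a function or an array and for the induced operator norm. Distances and Lipschitz constants of maps refer to this norm. For a function $f$, let $\|f\|_{\Lip}$ be the sum of $\|f\|$ and the Lipschitz constant of $f$. The standard basis vectors are $\eb_i$. Positive constants $c,C,\gamma$, and those implied by $O(\cdot)$, depend only on $\alpha$ unless stated otherwise.

\section{Mixed Derivative Constraints: Optimal Lipschitz Constants}\label{sec:main}

Fix a nonzero multi-index $\alpha=(m_1,\dots,m_d)$ and put $|\alpha|=\sum_i m_i$. Let $\Scal_\alpha$ be the cone of bounded Borel functions $f$ on $[0,1]^d$ whose distributional derivative $\partial^\alpha f$ is a nonnegative measure on the open cube.

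\subsection{Shape preserving schemes and B-splines}

Call a Lipschitz map $\Phi:C([0,1]^d)\to\Scal_\alpha$ an \emph{$\eps$-scheme} if
\[
 \|\Phi(f)-f\|\le\eps\qquad\text{for all } f\in\Scal_\alpha \text{ with } \|f\|_{\Lip}\le1 .
\]
Let $\Lambda_\alpha(\eps)$ be the infimum of the Lipschitz constants of all $\eps$-schemes. The definition keeps the two ingredients of the analysis in \cite{LS}, a Lipschitz bound and a bias bound, and assumes nothing else about the method.

For the discrete version, let $\Delta^\alpha$ be the mixed forward difference and set
\[
 \mathcal K_\alpha(N):=\big\{b\in\R^{\{0,\dots,N\}^d}:\ \Delta^\alpha b\ge0\big\}.
\]
Let $\lambda_\alpha(N)$ be the least Lipschitz constant of a retraction onto $\mathcal K_\alpha(N)$, that is, of a map from all arrays into this cone which fixes each of its points.

\begin{lemma}\label{lem:spline}
For $N\ge|\alpha|$ we have $\Lambda_\alpha(C/N)\le\lambda_\alpha(N)$.
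\end{lemma}

\begin{proof}
In the $i$th variable, take the B-splines of order $m=\max(m_i,1)$ on the uniform knots $\mathbb Z/(N+2-m)$. Exactly $N+1$ of them are nonzero on $(0,1)$. Their tensor products $B_k$, $k\in\{0,\dots,N\}^d$, form a nonnegative partition of unity on the cube, with the usual convention at the right endpoints. The support of $B_k$ lies within $C/N$ of $k/N$. By the derivative formula for B-splines, $\Delta^\alpha b\ge0$ implies $\sum_kb_kB_k\in\Scal_\alpha$.

Given $f$, apply a retraction to the array $(f(k/N))_k$ and use the result as spline coefficients. The samples of a continuous $f\in\Scal_\alpha$ lie in $\mathcal K_\alpha(N)$ and are left unchanged. We obtain a $C/N$-scheme whose Lipschitz constant is at most that of the retraction.
\end{proof}

\subsection{Growth of the Lipschitz constants: main result}

\begin{theorem}\label{thm:main}
The following hold for all sufficiently small $\eps>0$.
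\begin{itemize}
\item[(1)] If $\alpha$ has one nonzero entry, then $\Lambda_\alpha(\eps)\le C$.
\item[(2)] If $\alpha$ has at least two nonzero entries, then
$\displaystyle\Lambda_\alpha(\eps)\ge c\,\frac{\log(1/\eps)}{\log\log(1/\eps)}$.
\item[(3)] If $\alpha$ has two entries that are at least $3$, or has at least three nonzero entries, then
\[
 \eps^{-\gamma}\le\Lambda_\alpha(\eps)\le C\eps^{-d/2}.
\]
\item[(4)] If $\alpha$ has exactly two nonzero entries and both equal $1$, then $\Lambda_\alpha(\eps)\le C\log(1/\eps)$.
\end{itemize}
The same statements hold for $\lambda_\alpha(N)$, with $N$ in place of $1/\eps$.
\end{theorem}

A map that fixes every continuous function in $\Scal_\alpha$ reproduces such functions to every accuracy. Hence the contractions of \cite{Ch} have no analogue for mixed derivatives, even up to a constant factor.

\begin{corollary}
If $\alpha$ has at least two nonzero entries, no Lipschitz map $C([0,1]^d)\to\Scal_\alpha$ fixes all continuous functions in $\Scal_\alpha$.
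\end{corollary}

\subsection{Overview of the proof}

All lower bounds average the derivative of $\Phi$ to obtain a linear operator, a device that goes back to Lindenstrauss \cite{Li}. The difficulty is that $\Phi$ takes values in a large cone rather than in a subspace. We must use positivity to confine its values.

For statement (3), we construct a subspace $\Ycal$, spanned by second difference vectors, onto which every linear projection is large. The use of Hadamard matrices for this purpose is classical \cite{So}. We then find a part of $\Scal_\alpha$ near which every scheme induces an approximate retraction onto $\Ycal$.

In two variables, $\partial^\alpha f$ is placed on short slanted segments and given an oscillating density. A nonnegative quadratic test function, as in Korovkin's theorem, keeps the mass of every nearby member of $\Scal_\alpha$ close to the segments. At frequency $K$, this test function costs a factor $K^2$, whereas detecting the oscillation in the $i$th variable costs $K^{m_i}$. This is where order three enters. In three variables we instead encode $\Ycal$ in the margins of a three-way table, in the spirit of the universality theorem of De Loera and Onn \cite{DO}.

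Statement (2) is a nonlinear relative of Temlyakov's result that hyperbolic crosses have no uniformly bounded de la Vall\'ee Poussin kernels; see \cite{DTU}. Statement (4) uses a max--min form of the comonotone coupling. Of the results just credited, none is needed as an input; the theorem of \cite{LS} is used only for statement (1).

\section{Proof of the Main Result}\label{sec:proof}

In proving lower bounds, we replace an $\eps$-scheme $\Phi$ by $f\mapsto\eps^{-1}\Phi(\eps f)$. Its Lipschitz constant $\lambda$ is unchanged, and now
\begin{equation}\label{eq:norm}
 \|\Phi(f)-f\|\le1\qquad\text{for all } f\in\Scal_\alpha\text{ with }\|f\|_{\Lip}\le1/\eps .
\end{equation}
For a bounded $g$ and a smooth test function $\varphi$ of compact support, we repeatedly use
\begin{equation}\label{eq:parts}
 |\langle\partial^\alpha g,\varphi\rangle|\le\|g\|\,\|\partial^\alpha\varphi\|_{L_1}.
\end{equation}

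\subsection{Technical lemmas}

The first lemma allows us to discard variables.

\begin{lemma}\label{lem:drop}
If $\alpha=(\alpha',\alpha'')$ with $\alpha'\ne0$, then $\Lambda_{\alpha'}(C\eps)\le C\Lambda_\alpha(\eps)$.
\end{lemma}

\begin{proof}
Let $p(x'')=(x'')^{\alpha''}/\alpha''!$, and let $w$ be a smooth probability density with compact support in the open cube of the variables $x''$. We have $\|f\otimes p\|_{\Lip}\le C'\|f\|_{\Lip}$ for a constant $C'$. Given an $\eps$-scheme $\Phi$ for $\alpha$, put
\[
 \Phi'(f)(x'):=C'(-1)^{|\alpha''|}\int\Phi(f\otimes p/C')(x',x'')\,\partial^{\alpha''}w(x'')\,dx''.
\]
Then $\Phi'(f)\in\Scal_{\alpha'}$ because $w\ge0$. Since $\partial^{\alpha''}p=1$, the map $\Phi'$ is a $C\eps$-scheme. Its Lipschitz constant is at most $\|\partial^{\alpha''}w\|_{L_1}$ times that of $\Phi$.
\end{proof}

We next construct the subspace $\Ycal$. Fix $k\ge1$. Take $k+1$ layers of variables, numbered $0,\dots,k$, each indexed by $\{1,2,3,4\}^k$. For $1\le l\le k$, consider any four variables $z_1,\dots,z_4$ of layer $l-1$ whose indices differ only in position $l$. Let $z_1',\dots,z_4'$ be the variables of layer $l$ with the same indices. Introduce three auxiliary variables $u,v,w$ and impose
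\begin{equation}\label{eq:mid}
 z_1+z_2=2u,\qquad z_3+z_4=2v,\qquad u+v=2w,\qquad z_i+z_i'=2w\quad(1\le i\le4).
\end{equation}
Thus $z'=Hz$, where $H=\frac12\mathbf 1\mathbf 1^T-I$ is orthogonal and has entries $\pm\frac12$.

Let $V$ be the set of all variables and put $q:=|V|=(k+1)4^k+3k4^{k-1}$. Each equation determines one new variable, so there are fewer than $q$ equations; we number them $e=1,2,\dots$. Equation $e$ reads $\langle r_e,z\rangle=0$, where $r_e\in\R^V$ has the form $\eb_a-2\eb_b+\eb_c$. Each variable occurs in at most five equations. Define
\[
 \Ycal:=\operatorname{span}\{r_e\}\subset\R^V,
\]
so that $\Ycal^\perp$ is the solution space of \eqref{eq:mid}.

\begin{lemma}\label{lem:Y}
For all large $k$ the following hold.
\begin{itemize}
\item[(1)] Every linear projection $P$ of $\R^V$ onto $\Ycal$ satisfies $\|P\|\ge q^{1/5}$.
\item[(2)] Every $y\in\Ycal$ equals $\sum_et_er_e$ with $|t_e|\le q^2\|y\|$.
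\item[(3)] There is $p\in\Ycal^\perp$ whose entries are distinct integers with $|p_a|\le q^3$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The matrix $I-P^T$ projects onto $\Ycal^\perp$ and has $\ell_1$-norm at most $1+\|P\|$. Given values on the layers only, compute the auxiliary variables by the first three equations of \eqref{eq:mid}, apply $I-P^T$, and discard the auxiliary variables. This defines a projection $\Pi$ onto
\[
 \{(U_0x,\dots,U_kx):x\in\R^{4^k}\},\qquad U_l=H^{\otimes l}\otimes I^{\otimes(k-l)},
\]
with $\|\Pi\|_1\le2(1+\|P\|)$. Its blocks satisfy $\Pi_{ll}=U_lU_j^{-1}\Pi_{jl}$ for all $j,l$. The entries of $U_lU_j^{-1}$ have modulus at most $2^{-|l-j|}$, and the moduli of the entries of $\Pi_{jl}$ sum to at most $4^k\|\Pi\|_1$. Choosing $j\in\{0,k\}$ farthest from $l$ gives
\[
 4^k=\sum_l\operatorname{tr}\Pi_{ll}\le4^k\|\Pi\|_1\sum_l2^{-\max(l,k-l)}\le4^{k+1}2^{-k/2}\|\Pi\|_1 .
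\]
Hence $\|P\|\ge2^{k/2}/8-1$, which exceeds $q^{1/5}$ for large $k$.

(2) Let $z$ vanish on layer $0$ and satisfy $\langle r_{e'},z\rangle=\delta_{ee'}$ for all $e'$. Its entries have modulus at most $1$ up to and including the first layer affected by equation $e$. Each further layer at most doubles the maximum. Thus $\|z\|\le2^k\le q$ and $|t_e|=|\langle y,z\rangle|\le q^2\|y\|$.

(3) On $\Ycal^\perp$, each variable is a linear form in layer $0$. This form is a tensor product of $k$ vectors, chosen among the $\eb_i$, the rows of $H$, and
\[
 (\tfrac12,\tfrac12,0,0),\qquad(0,0,\tfrac12,\tfrac12),\qquad(\tfrac14,\tfrac14,\tfrac14,\tfrac14).
\]
All these vectors have sum $1$, so the product determines its factors. Different variables therefore give different forms. If the entries of layer $0$ are drawn independently and uniformly from $\{1,\dots,q^2\}$, two given forms agree with probability at most $q^{-2}$. Hence some choice makes all values distinct. These values have modulus at most $2^kq^2$ and denominators dividing $2^{k+1}$. Multiply them by $2^{k+1}$ and use $2\cdot4^k\le q$.
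\end{proof}

The last lemma converts a suitable copy of $\Ycal$ in $\Scal_\alpha$ into a lower bound.

\begin{lemma}\label{lem:lin}
Suppose that for every large $k$ there are linear maps $J:\R^V\to C([0,1]^d)$ and $Q$, from the bounded Borel functions to $\R^V$, with $QJ=I$ and $\|J\|,\|Q\|\le C$. Suppose also that to every $y\in\Ycal$ with $\|y\|\le q^3$ there corresponds $f_y\in\Scal_\alpha$ such that
\begin{itemize}
\item[(a)] $\|f_y-f_0-Jy\|\le q^{-2}$ and $\|f_y\|_{\Lip}\le q^{C_1}$, where $C_1$ is a constant;
\item[(b)] $\dist\big(Q(F-f_y),\Ycal\big)\le q^{-2}(1+\|F-f_y\|)$ for every $F\in\Scal_\alpha$.
\end{itemize}
Then $\Lambda_\alpha(\eps)\ge\eps^{-\gamma}$ for all small $\eps$.
\end{lemma}

\begin{proof}
Take the largest $k$ with $q^{C_1}\le1/\eps$, so that $q\ge c\,\eps^{-1/C_1}$. Let $\Phi$ satisfy \eqref{eq:norm}, and define the $C\lambda$-Lipschitz map
\[
 \Psi(x):=Q\big(\Phi(f_0+Jx)-f_0\big),\qquad x\in\R^V.
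\]
Choose an orthonormal basis $(v_i)$ of $\R^V$ consisting of vectors in $\Ycal$ and in $\Ycal^\perp$. Consider the box of points $x=\sum_i\tau_iv_i$, where $|\tau_i|\le q^2$ if $v_i\in\Ycal$ and $|\tau_i|\le1$ otherwise.

Let $x$ be in the box and let $y$ be its component in $\Ycal$. Then $\|y\|\le q^3$ and $\|x-y\|\le\sqrt q$. By (a) and \eqref{eq:norm}, the function $F=\Phi(f_0+Jx)$ satisfies $\|F-f_y\|\le C(1+\lambda)\sqrt q$. Moreover, $\Psi(x)=y+Q(F-f_y)+O(q^{-2})$. Together with (b), this gives
\begin{equation}\label{eq:psi}
 \|\Psi(x)-y\|\le C(1+\lambda)\sqrt q,\qquad\dist(\Psi(x),\Ycal)\le C(1+\lambda)q^{-3/2}.
\end{equation}

Let $A$ be the average over the box of the derivative of $\Psi$, which exists almost everywhere. Then $\|A\|\le C\lambda$. The vector $Av_i$ is the average difference quotient of $\Psi$ between two opposite faces of the box. By \eqref{eq:psi}, it lies within $C(1+\lambda)q^{-3/2}$ of $v_i$ if $v_i\in\Ycal$, and within that distance of $\Ycal$ otherwise. Set $Pv_i=v_i$ in the first case, and let $Pv_i$ be a point of $\Ycal$ nearest to $Av_i$ in the second. Then $P$ is a projection onto $\Ycal$. Since $\sum_i|\langle x,v_i\rangle|\le q\|x\|$, we have $\|P-A\|\le C(1+\lambda)q^{-1/2}$. Lemma~\ref{lem:Y}(1) now yields $q^{1/5}\le C(1+\lambda)$.
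\end{proof}

By rescaling the variables, the hypotheses of Lemma~\ref{lem:lin} may be verified on any box whose side lengths lie between $1$ and $q^{O(1)}$.

\subsection{The polynomial bound in two variables}

\begin{proposition}\label{prop:two}
If $\alpha=(m_1,m_2)$ with $m_1,m_2\ge3$, then $\Lambda_\alpha(\eps)\ge\eps^{-\gamma}$ for all small $\eps$.
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:lin} on $[-1,1]^2$.

\emph{Step 1: parameters.} Put
\[
 \delta=q^{-30},\qquad K=\delta^{-|\alpha|-2},\qquad M_2=(K/\delta^2)^{|\alpha|},\qquad M_1=\delta^{-3/2}M_2,
\]
and define $h_1,h_2>0$ by $M_i=K^{m_i}h_i^{1-m_i}$. Then $h_i\le\delta^2$. Since $m_i\ge3$,
\begin{equation}\label{eq:key}
 K^2h_i^{-2}\le M_i/K\le M_1/K,\qquad i=1,2.
\end{equation}
Fix $W\in C_c^\infty(-1,1)$ with $0\le W\le1$ and $W=1$ on $[-\frac12,\frac12]$. Set
\[
 \theta(t):=K^{-|\alpha|}\frac{d^{|\alpha|}}{dt^{|\alpha|}}\big(W(t)\cos Kt\big).
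\]
For $|j|\le|\alpha|$, the function $\theta^{(j)}$ is supported in $[-1,1]$ and bounded by $CK^j$; negative $j$ denotes repeated integration from $-\infty$. Also $\int\theta^2\ge c$ for large $K$. In particular, the functions $\Theta_i:=K^{m_i}\theta^{(-m_i)}$ are bounded by $C$.

With $p$ from Lemma~\ref{lem:Y}(3), assign the abscissa $\xi_a=\delta p_a$ to the variable $a$, and the ordinate $\eta_e=\delta e$ to the equation $e$. Each of these two families is $\delta$-separated and lies in $[-\delta q^3,\delta q^3]$. Introduce the local coordinates
\[
 s_a=(x_1-\xi_a)/h_1,\qquad u_e=(x_2-\eta_e)/h_2 .
\]
Write $a\in e$ if $a$ occurs in equation $e$. For each such pair, let $\sigma_{ae}$ be the segment $\{s_a=u_e\in[-1,1]\}$.

\emph{Step 2: the maps $J$ and $Q$.} Let $k_i(t)=t_+^{m_i-1}/(m_i-1)!$, and define
\[
 Jy:=\sum_ay_a\Theta_1(s_a)\,k_2(x_2),\qquad
 (Qg)_a:=\frac{\langle\partial^\alpha g,\ \theta(s_a)W(x_2)\rangle}{M_1\int\theta^2}.
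\]
The summands of $Jy$ have disjoint supports, so $\|J\|\le C$. Since $\|\partial^\alpha[\theta(s_a)W(x_2)]\|_{L_1}\le CM_1$, inequality \eqref{eq:parts} gives $\|Q\|\le C$. Finally, $\partial^\alpha Jy$ is the product of $M_1h_1^{-1}\sum_ay_a\theta(s_a)$ and the unit mass at $x_2=0$. Hence $QJ=I$.

\emph{Step 3: condition (a).} For $a\in e$ and a bounded function $\vartheta$, let
\[
 G_{ae}[\vartheta](x):=M_1\int_{-1}^1\vartheta(t)\,k_1(x_1-\xi_a-h_1t)\,k_2(x_2-\eta_e-h_2t)\,dt .
\]
Its derivative $\partial^\alpha$ is the measure $M_1\vartheta(t)\,dt$ on $\sigma_{ae}$. Given $y\in\Ycal$ with $\|y\|\le q^3$, write $y=\sum_et_er_e$ with $|t_e|\le q^5$, and set
\[
 f_y:=\sum_e\sum_{a\in e}G_{ae}\big[\,2q^5\|\theta\|+t_e(r_e)_a\,\theta\,\big].
\]
Then $\nu:=\partial^\alpha f_y$ is a nonnegative measure on the segments, of total mass at most $Cq^6M_1$. Hence $f_y\in\Scal_\alpha$ and $\|f_y\|_{\Lip}\le Cq^6M_1=q^{O(1)}$.

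We claim that, uniformly on the square,
\begin{equation}\label{eq:expand}
 G_{ae}[\theta]=\Theta_1(s_a)\,k_2(x_2-\eta_e)+\delta^{-3/2}\,\Theta_2(u_e)\,k_1(x_1-\xi_a)+O(\delta^{1/2}).
\end{equation}
Suppose first that $s_a\le u_e$. Only $t\le s_a$ contributes to the integral, and there the factor $k_2$ is a polynomial in $h_2(s_a-t)$. Expanding it gives
\[
 G_{ae}[\theta]=\sum_{j=0}^{m_2-1}\binom{m_1-1+j}{j}\,h_2^j\,K^{m_1}\theta^{(-m_1-j)}(s_a)\,
 \frac{(x_2-\eta_e-h_2s_a)^{m_2-1-j}}{(m_2-1-j)!}.
\]
All terms vanish unless $|s_a|\le1$, so the sum is $\Theta_1(s_a)k_2(x_2-\eta_e)+O(h_2)$. The second term in \eqref{eq:expand} vanishes unless $u_e\le1$. In that case $x_1-\xi_a\le h_1$, and the term is $O(\delta^{-3/2}h_1)$. This proves \eqref{eq:expand} for $s_a\le u_e$. The case $u_e\le s_a$ follows by exchanging the variables and using $M_1/M_2=\delta^{-3/2}$.

Multiply \eqref{eq:expand} by $t_e(r_e)_a$ and sum. Since $k_2(x_2-\eta_e)=k_2(x_2)+O(q\delta)$, the first terms add up to $Jy+O(q^7\delta)$. Because $\langle r_e,p\rangle=0$, the sum $\sum_a(r_e)_ak_1(x_1-\xi_a)$ is a second difference with step at most $\delta q^3$. As $k_1'$ is locally Lipschitz, this sum is $O(\delta^2q^6)$. Altogether,
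\[
 \|f_y-f_0-Jy\|\le Cq^{12}\delta^{1/2}\le q^{-2}.
\]

\emph{Step 4: condition (b).} Let $F\in\Scal_\alpha$, $\mu=\partial^\alpha F\ge0$ and $g=F-f_y$. By duality, it suffices to bound $\langle z,Qg\rangle$ for $z\in\Ycal^\perp$ with $\sum_a|z_a|\le1$.

Both $z$ and $p$ satisfy equation $e$. Hence there is an affine function $\ell_e$ with $\ell_e(\xi_a)=z_a$ for all three $a\in e$, and $|\ell_e'|\le1/\delta$. Define
\[
 \varphi_1:=\sum_az_a\theta(s_a)W(x_2),\qquad
 \varphi_2:=\sum_e\theta(u_e)\,\ell_e(x_1-h_1u_e)\,W(x_1),\qquad\varphi:=\varphi_1-\varphi_2 .
\]
Then $|\langle z,Qg\rangle|\le CM_1^{-1}|\langle\partial^\alpha g,\varphi_1\rangle|$. By \eqref{eq:parts},
\begin{equation}\label{eq:rows}
 |\langle\partial^\alpha g,\varphi_2\rangle|\le Cq\,\delta^{-1}M_2\|g\|=Cq\,\delta^{1/2}M_1\|g\| .
\end{equation}
It remains to estimate $\langle\partial^\alpha g,\varphi\rangle$, and here we use the positivity of $\mu$.

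For $a\in e$ put $\zeta_{ae}=W\big(2(x_1-\xi_a)/\delta\big)\,W\big(2(x_2-\eta_e)/\delta\big)$. These functions have disjoint supports, on which $W\otimes W=1$, and $\zeta_{ae}=1$ on $\sigma_{ae}$. On the support of $\zeta_{ae}$,
\[
 \varphi=z_a\big(\theta(s_a)-\theta(u_e)\big)-\ell_e'h_1\,\theta(u_e)(s_a-u_e),
 \qquad\text{so}\qquad|\varphi|\le CK|s_a-u_e| .
\]
In particular, $\varphi$ vanishes on every segment. On the whole square we have $|\varphi|\le C\delta^{-1}W\otimes W$. Now define
\[
 \Xi:=\Big(W\otimes W-\sum\zeta_{ae}\Big)+\sum\zeta_{ae}K^2(s_a-u_e)^2 .
\]
Both terms are nonnegative and vanish on every segment. Split $|\varphi|$ by means of the $\zeta_{ae}$ and use $|t|\le\delta+t^2/\delta$. This gives
\begin{equation}\label{eq:dom}
 |\varphi|\le C\big(\delta\,W\otimes W+\delta^{-1}\Xi\big).
\end{equation}
By Leibniz' rule and \eqref{eq:key},
\[
 \|\partial^\alpha\Xi\|_{L_1}\le C\delta^{-|\alpha|}K^2(h_1^{-2}+h_2^{-2})\le C\delta^2M_1 .
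\]
Since $\mu=\nu+\partial^\alpha g$ and $\int\Xi\,d\nu=0$, inequality \eqref{eq:parts} yields
\[
 \int\Xi\,d\mu\le C\delta^2M_1\|g\|,\qquad\int W\otimes W\,d\mu\le Cq^6M_1+C\|g\| .
\]
As $\int\varphi\,d\nu=0$, it follows from \eqref{eq:dom} that
\[
 |\langle\partial^\alpha g,\varphi\rangle|\le\int|\varphi|\,d\mu\le Cq^6\delta M_1(1+\|g\|).
\]
Combining this with \eqref{eq:rows}, we obtain $|\langle z,Qg\rangle|\le Cq^6\delta^{1/2}(1+\|g\|)$, which implies (b).
\end{proof}

\subsection{The polynomial bound in three variables}

\begin{proposition}\label{prop:three}
If $\alpha=(m_1,m_2,m_3)$ with all $m_i\ge1$, then $\Lambda_\alpha(\eps)\ge\eps^{-\gamma}$ for all small $\eps$.
\end{proposition}

\begin{proof}
\emph{Step 1: encoding $\Ycal$ by rectangles.} Consider square tables indexed by residues modulo $P:=|\alpha|(3q+1)$. Assign a residue $[a]$ to each variable $a$, and two residues $[e],[e]'$ to each equation $e$. Choose all of them to be distinct nonzero multiples of $|\alpha|$. Label some cells by variables, as follows.
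\begin{itemize}
\item The cell $([a],[a])$ has label $a$.
\item If $r_e=\eb_a-2\eb_b+\eb_c$, the cells $([e],[e])$, $([e],[e]')$, $([e]',[e])$, $([e]',[e]')$ have labels $a,b,b,c$.
\item If one of these four cells lies in row $i$ and has label $v$, the cell $(i,[v])$ also has label $v$.
\end{itemize}
For a table $u$, let $(Lu)_a$ be the sum of its entries with label $a$. Each label is used at most $21$ times, so $\|L\|\le21$.

A \emph{rectangle} is a table $(\eb_i-\eb_{i'})\otimes(\eb_j-\eb_{j'})$ with $i\ne i'$ and $j\ne j'$. Let $\pi_1,\dots,\pi_R$ be all the rectangles $\pi$ with $L\pi\in\Ycal$; thus $R\le P^4$. We claim that every table $u$ with zero row and column sums and $Lu\in\Ycal$ can be written as
\begin{equation}\label{eq:rect}
 u=\sum_{l=1}^R\tau_l\pi_l,\qquad|\tau_l|\le q^{O(1)}\|u\| .
\end{equation}
Indeed, $L$ maps the rectangle on the four cells of equation $e$ to $r_e$. By Lemma~\ref{lem:Y}(2), subtracting multiples of these rectangles reduces the claim to $Lu=0$. Two equally labelled cells in one row form, together with row $0$, a rectangle annihilated by $L$; the same holds for columns. With these rectangles we move each entry labelled $a$ to $([a],[a])$ in at most two steps. Afterwards all labelled entries vanish. The remaining table $u'$ equals $\sum_{i,j\ne0}u'_{ij}(\eb_i-\eb_0)\otimes(\eb_j-\eb_0)$, and $L$ annihilates each term. This proves \eqref{eq:rect}.

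\emph{Step 2: from functions to tables.} Put $(P_1,P_2,P_3)=(P,P,R)$. We work on the box $\prod_s[0,2N_s]$, where $N_s$ is a multiple of $P_s$ chosen below and $N_1=N_2$.

Fix a smooth probability density $\rho$ supported in $[-\frac14,\frac14]$. Fix also a smooth $\psi\ge0$ supported in $[-\frac34,\frac34]$ with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. In the variable $x_s$, let $\rho_i$ and $\psi_i$ be the $P_s$-periodizations of $\rho(\cdot-i)$ and $\psi(\cdot-i)$. Then $\psi_i\rho_j=\delta_{ij}\rho_j$ and $\sum_i\psi_i=1$. Put $w_s(t)=N_s^{-1}\psi(t/N_s-1)$. Integration against $w_s$ gives the mean value of any $P_s$-periodic function. Define the three-way table
\[
 T(g)_{ijl}:=P^2R\,\big\langle\partial^\alpha g,\ (w_1\psi_i)\otimes(w_2\psi_j)\otimes(w_3\psi_l)\big\rangle .
\]
We have $\|(w_s\psi_i)^{(m_s)}\|_{L_1}\le C/P_s$ and $\|w_s^{(m_s)}\|_{L_1}\le CN_s^{-m_s}$. Hence, by \eqref{eq:parts},
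\begin{equation}\label{eq:margin}
 \text{every sum of $T(g)$ over its $s$th index has modulus at most } CP_sN_s^{-m_s}\|g\| .
\end{equation}
In particular, the map
\[
 Qg:=R^{-1}N_3^{m_3}\,L\Big(\sum_lT(g)_{\bullet\bullet l}\Big)
\]
satisfies $\|Q\|\le C$.

For $s=1,2$, let $\beta_s$ be the $P$-periodization of the convolution of $\rho$ with the cardinal B-spline on the knots $0,\dots,m_s$. Then $\beta_s^{(m_s)}=\sum_j(-1)^j\binom{m_s}{j}\rho_j$. Define
\[
 Jy:=\frac{x_3^{m_3}}{m_3!\,N_3^{m_3}}\sum_ay_a\,\beta_1(x_1-[a])\,\beta_2(x_2-[a]).
\]
Then $\|J\|\le C$ and $\partial^\alpha Jy=N_3^{-m_3}\sum_{i,j}\tilde y_{ij}\,\rho_i\otimes\rho_j\otimes1$. Here $\tilde y$ is a table with zero row and column sums and $\|\tilde y\|\le C\|y\|$. Since $m_1,m_2<|\alpha|$, its only nonzero labelled entries are $\tilde y_{[a][a]}=y_a$. It follows that $QJy=L\tilde y=y$.

\emph{Step 3: condition (a).} Let $S=\{(i,j,l):(\pi_l)_{ij}\ne0\}$. Define $f_0$ by integrating $\sum_S\rho_i\otimes\rho_j\otimes\rho_l$ from the origin, $m_s$ times in $x_s$. For $y\in\Ycal$ with $\|y\|\le q^3$, write $\tilde y=\sum_l\tau_l\pi_l$ as in \eqref{eq:rect}, and put
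\[
 h:=RN_3^{-m_3}\sum_{i,j,l}\tau_l(\pi_l)_{ij}\,\rho_i\otimes\rho_j\otimes\rho_l .
\]
The function $h-\partial^\alpha Jy$ is periodic and has mean zero along every line parallel to an axis. Taking mean zero primitives repeatedly, we write it as $\partial^\alpha v$ with $\|v\|\le q^{O(1)}N_3^{-m_3}$. Set $f_y:=f_0+Jy+v$, so that $\partial^\alpha f_y=\partial^\alpha f_0+h$.

Choose $N_3=q^{O(1)}$ so large that $\|v\|\le q^{-2}$ and $RN_3^{-m_3}|\tau_l|\le1$ for all such $y$. Then $f_y\in\Scal_\alpha$, and $T(f_y)$ vanishes off $S$. Moreover, $\|f_y\|_{\Lip}=q^{O(1)}$ as long as $N_1=q^{O(1)}$.

\emph{Step 4: condition (b).} Let $F\in\Scal_\alpha$ and $g=F-f_y$. The layer $T(g)_{\bullet\bullet l}$ is nonnegative off the four cells of $\pi_l$. By \eqref{eq:margin}, its row and column sums have modulus at most $\eta:=CP\|g\|/N_1$. Every cell outside those four lies in a row or a column that avoids all four. Hence the entries outside have total at most $2P\eta$. The remaining $2\times2$ block then has row and column sums $O(P\eta)$, so the layer lies within $O(P\eta)$ of a multiple of $\pi_l$. Since $L\pi_l\in\Ycal$,
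\[
 \dist(Qg,\Ycal)\le CP^2N_3^{m_3}N_1^{-1}\|g\| .
\]
A suitable $N_1=q^{O(1)}$ gives (b), and Lemma~\ref{lem:lin} applies.
\end{proof}

\subsection{The logarithmic bound for all mixed derivatives}

\begin{proposition}\label{prop:log}
Let $\alpha=(m_1,m_2)$ with $m_1,m_2\ge1$, and put $L=\log(1/\eps)$. Then $\Lambda_\alpha(\eps)\ge cL/\log L$ for all small $\eps$.
\end{proposition}

\begin{proof}
Let $\Phi$ satisfy \eqref{eq:norm}. We may assume $\lambda\le L$. Put
\[
 \kappa=\lceil L^{8|\alpha|+8}\rceil,\qquad K=\kappa^{m_1m_2},\qquad\ell=\lfloor L/(2\log K)\rfloor .
\]
Then $K^\ell\le\eps^{-1/2}$, and it suffices to show that $\lambda\ge c\,\ell$.

\emph{Step 1: a random input.} Call a pair of integers $i,j\ge1$ \emph{low} if $i+j=\ell$ and \emph{high} if $i+j=\ell+1$. For each such pair put $M_1=\kappa^{m_2i}$ and $M_2=\kappa^{m_1j}$, so that $M_1^{m_1}M_2^{m_2}=K^{i+j}$. Let $\mathcal T_{ij}$ be the space of real $1$-periodic trigonometric polynomials with frequencies $|\omega_1|<M_1$, $|\omega_2|<M_2$. Its dimension is $D_{ij}\le4M_1M_2$. Take independent standard Gaussian vectors in these subspaces of $L_2$, and divide them by $\sqrt{D_{ij}}$. The resulting random functions $G_{ij}$ have variance $1$ at every point.

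We use a standard bound. If $U$ is a centered Gaussian trigonometric polynomial of degree at most $e^L$ in each variable, with pointwise variance at most $s^2$, then
\begin{equation}\label{eq:gauss}
 \mathbb P(\|U\|>ts)\le Ce^{2L-t^2/8},\qquad(\E\|U\|^4)^{1/4}\le Cs\sqrt L .
\end{equation}
Indeed, by Bernstein's inequality $\|U\|$ is at most twice the maximum of $|U|$ over a grid of $Ce^{2L}$ points, and a union bound applies.

Define
\[
 Y:=(2\pi)^{|\alpha|}L^6K^\ell\,\frac{x^\alpha}{\alpha!}+L^4\sum_{\rm low}G_{ij},\qquad
 X:=Y+\sum_{\rm high}G_{ij},\qquad Z:=\Phi(X)-Y .
\]
With probability at least $1-e^{-cL^2}$, all $\|G_{ij}\|$ are at most $L$. On this event, Bernstein's inequality gives $Y\in\Scal_\alpha$ and $\|Y\|_{\Lip}\le CL^6K^\ell\le1/\eps$. Hence $\|Z\|\le1+\lambda L^2$ there. Off the event, applying \eqref{eq:norm} to $\E Y$ gives $\|Z\|\le1+(1+\lambda)L^4\sum\|G_{ij}\|$. With \eqref{eq:gauss} and Bernstein's inequality we obtain
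\begin{equation}\label{eq:res}
 (\E\|Z\|^2)^{1/2}\le CL^3,\qquad(\E\|\partial^\alpha Y\|^2)^{1/2}\le CL^6K^\ell .
\end{equation}

\emph{Step 2: linearization.} Fix a smooth probability density $w$ with compact support in $(0,1)^2$. The Gaussian vector $X-\E X$ is nondegenerate in $\mathcal T=\sum\mathcal T_{ij}$. Therefore
\[
 A(v):=\int w(z)\,\frac{d}{dt}\Big|_{t=0}\E\,\Phi\big(X+t\,v(\cdot-z)\big)(z)\,dz
\]
is a linear functional on $\mathcal T$, and $|A(v)|\le\lambda\|v\|$.

Let $\phi_M(t)=\big(\sin\pi Mt/(M\sin\pi t)\big)^2$ be the Fej\'er kernel of height $1$, and put $v_{ij}=\phi_{M_1}\otimes\phi_{M_2}\in\mathcal T_{ij}$. Differentiating the Gaussian density of $G_{ij}$ gives
\[
 A(v_{ij})=\frac1{a_{ij}}\,\E\int w\,(Y+Z)\,H_{ij},\qquad H_{ij}(z):=D_{ij}\langle G_{ij},v_{ij}(\cdot-z)\rangle,
\]
where $a_{ij}=L^4$ for low pairs and $a_{ij}=1$ for high pairs. The function $H_{ij}$ arises from $G_{ij}$ by a Fourier multiplier with values in $[0,4]$. Also $\E\,G_{ij}(z)H_{ij}(z)=v_{ij}(0)=1$. By independence and \eqref{eq:res},
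\begin{equation}\label{eq:low}
 A(v_{ij})=1+O(1/L)\qquad\text{for low pairs}.
\end{equation}

\emph{Step 3: high pairs.} Now $H_{ij}$ is centered and independent of $Y$, so $A(v_{ij})=\E\int wZH_{ij}$. Write $H_{ij}=H'+\partial^\alpha U$, where $H'$ contains the frequencies with $|\omega_1|<L^{-8}M_1$ or $|\omega_2|<L^{-8}M_2$, and $U$ contains the others. Since $M_1,M_2\ge L^{24}$, the former make up a fraction $O(L^{-8})$ of all frequencies. Thus $H'$ has pointwise standard deviation $O(L^{-4})$ and contributes $O(1/L)$ by \eqref{eq:res}.

For $\beta\le\alpha$, the pointwise standard deviation of $\partial^\beta U$ is at most $C\prod_s(L^{-8}M_s)^{\beta_s-m_s}$. This is $O(L^{-16})$ when $\beta\ne\alpha$. Hence replacing $w\,\partial^\alpha U$ by $\partial^\alpha(wU)$ costs $O(1/L)$.

The measure $\mu=\partial^\alpha\Phi(X)$ is nonnegative, and $\int w\,d\mu\le\|\partial^\alpha Y\|+C\|Z\|$ by \eqref{eq:parts}. Since $\partial^\alpha Z=\mu-\partial^\alpha Y$,
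\[
 \Big|\int Z\,\partial^\alpha(wU)\Big|\le C\|U\|\big(\|\partial^\alpha Y\|+\|Z\|\big).
\]
By \eqref{eq:gauss} and \eqref{eq:res}, the right side has expectation at most $CL^{8|\alpha|+1/2}K^{-\ell-1}\cdot L^6K^\ell=O(1/L)$. Therefore
\begin{equation}\label{eq:high}
 A(v_{ij})=O(1/L)\qquad\text{for high pairs}.
\end{equation}

\emph{Step 4: a bounded test function.} Let $v=\sum_{i=1}^{\ell-1}(v_{i,\ell-i}-v_{i+1,\ell-i})$. By \eqref{eq:low} and \eqref{eq:high}, $A(v)\ge c\,\ell$. On the other hand,
\[
 |v(x)|\le\sum_{i\ge1}\big|\phi_{\kappa^{m_2i}}(x_1)-\phi_{\kappa^{m_2(i+1)}}(x_1)\big|\le C .
\]
The last bound follows by summing two geometric series, since $0\le\phi_M\le1$, and $1-\phi_M(t)\le C(Mt)^2$ and $\phi_M(t)\le(Mt)^{-2}$ for $|t|\le\frac12$. Hence $\lambda\ge c\,\ell$.
\end{proof}

\subsection{A retraction for the first order constraint}

\begin{proposition}\label{prop:upper}
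We have $\lambda_{(1,1)}(N)\le3+2\lceil\log_2N\rceil$.
\end{proposition}

\begin{proof}
Given an array $b$, we define an array $g$ row by row. Start with
\[
 g_{0j}=b_{0j},\qquad g_{Nj}=b_{0j}+\max_{k\le j}(b_{Nk}-b_{0k}).
\]
Whenever rows $l<r$ are defined, $r-l\ge2$, and no row between them is defined, put $i=\lfloor(l+r)/2\rfloor$ and
\begin{equation}\label{eq:maxmin}
 g_{ij}:=\max_{0\le k\le N}\min\big\{g_{lj}+b_{ik}-b_{lk},\ \ g_{rj}+b_{ik}-b_{rk}\big\}.
\end{equation}
Equivalently, $g_{ij}-g_{lj}=h(g_{rj}-g_{lj})$, where $h(s)=\max_k\min\{b_{ik}-b_{lk},\,s-(b_{rk}-b_{ik})\}$.

Both $h(s)$ and $s-h(s)$ are nondecreasing. Thus, if $g_{rj}-g_{lj}$ is nondecreasing in $j$, so are $g_{ij}-g_{lj}$ and $g_{rj}-g_{ij}$. By induction, $g\in\mathcal K_{(1,1)}(N)$.

If $b$ lies in the cone, then $b_{ik}-b_{lk}$ and $b_{rk}-b_{ik}$ are nondecreasing in $k$. The maximum defining $h(b_{rj}-b_{lj})$ is then attained at $k=j$, and induction gives $g=b$.

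Finally, the two initial rows are $3$-Lipschitz in $b$. Each of the $\lceil\log_2N\rceil$ generations of \eqref{eq:maxmin} adds at most $2$ to the constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:spline}, it suffices to prove the lower bounds for $\Lambda_\alpha$ and the upper bounds for $\lambda_\alpha$. The lower bounds follow from Lemma~\ref{lem:drop} and Propositions~\ref{prop:two}, \ref{prop:three} and \ref{prop:log}. The Euclidean projection onto $\mathcal K_\alpha(N)$ shows that $\lambda_\alpha(N)\le(N+1)^{d/2}$ for every $\alpha$. Statement (4) follows by applying Proposition~\ref{prop:upper} to each two-dimensional slice.

For statement (1), we may work on each line separately and assume that $d=1$ and $\alpha=m$. We use \cite[Theorem~2.1]{LS} for equally spaced design points and knots, with $K_n=\lfloor\sqrt n\rfloor$ knot intervals. Let $\Gamma$ be $K_n$ times the empirical Gram matrix of the B-splines $B_k$ of order $m$ with repeated boundary knots. That theorem states that, for large $n$, the map
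\[
 \widehat b(u):=\operatorname*{arg\,min}\Big\{\tfrac12b^T\Gamma b-b^Tu\ :\ \textstyle\sum_kb_kB_k\in\Scal_m\Big\}
\]
is Lipschitz with a constant depending only on $m$. Since $\Gamma$ is positive definite and $\|\Gamma\|\le m+1$ for large $n$, the map $b\mapsto\widehat b(\Gamma b)$ is a uniformly Lipschitz retraction onto the constraint set. The change to the basis of Lemma~\ref{lem:spline} acts on the first and last $m$ coefficients by invertible matrices depending only on $m$. Hence $\lambda_m(N)$ is bounded. \qed

\section{Applications to Shape Constrained Estimation}\label{sec:app}

Let $x_1,\dots,x_n\in[0,1]^d$ be arbitrary design points, and suppose that we observe
\[
 y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,
\]
where $\sigma\ge0$ and the $\epsilon_i$ are independent standard normal variables. A shape constrained estimator is a map $\widehat f_n:\R^n\to\Scal_\alpha$. Let $L_n$ be its Lipschitz constant. For a fixed integer $r\ge1$, let
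\[
 \varrho_n:=\sup\big\{\E\|\widehat f_n-f\|:\ f\in\Scal_\alpha,\ \|f\|_{C^r}\le1\big\}.
\]
In one variable, the estimator of \cite{LS} has $L_n=O(1)$ and is consistent. For mixed derivatives these two properties are incompatible.

\begin{theorem}\label{thm:stat}
Let $\alpha$ have at least two nonzero entries.
\begin{itemize}
\item[(1)] If $\E\|\widehat f_n-f\|\to0$ for every smooth $f\in\Scal_\alpha$, then $L_n\to\infty$.
\item[(2)] If $\varrho_n\le\varrho$ and $\varrho>0$ is small enough, then $L_n\ge c\log(1/\varrho)/\log\log(1/\varrho)$. If $\alpha$ is as in Theorem~\ref{thm:main}(3), then $L_n\ge\varrho^{-\gamma}$. The constants depend only on $\alpha$ and $r$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $L_n<\infty$. The map $\Phi_n(f):=\E\,\widehat f_n\big((f(x_i)+\sigma\epsilon_i)_i\big)$ takes values in $\Scal_\alpha$ and is $L_n$-Lipschitz. It satisfies $\|\Phi_n(f)-f\|\le\E\|\widehat f_n-f\|$.

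Let $\mathcal F=\{f\in\Scal_\alpha:\|f\|_{\Lip}\le1\}$, and let $w$ be a smooth probability density with compact support in the open cube. For $f\in\mathcal F$ and $0<\eta<1$, put
\[
 f_\eta(x):=\int f\big((1-\eta)x+\eta t\big)\,w(t)\,dt .
\]
This is a smooth member of $\mathcal F$, with $\|f_\eta-f\|\le C\eta$ and $\|f_\eta\|_{C^r}\le B:=C\eta^{-r}$.

(1) Suppose that $L_n$ is bounded along a subsequence. The set $\mathcal F$ is compact and its smooth members are dense, so $\Phi_n(f)\to f$ uniformly on $\mathcal F$ along that subsequence. This contradicts Theorem~\ref{thm:main}(2).

(2) Take $\eta=\varrho^{1/(r+1)}$. The map $f\mapsto B\,\Phi_n(f/B)$ is $L_n$-Lipschitz. Comparing $f$ with $f_\eta$ shows that its error on $\mathcal F$ is at most
\[
 B\varrho+C(1+L_n)\eta\le C'(1+L_n)\eta .
\]
If $L_n\ge\eta^{-1/2}$, both bounds hold. Otherwise this map is a $2C'\eta^{1/2}$-scheme, and Theorem~\ref{thm:main} applies.
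\end{proof}

For example, under the constraint $\partial_1^3\partial_2^3f\ge0$, every estimator with a polynomial rate of convergence amplifies some perturbations of the data by a positive power of $n$. The proof shows that even the mean of the estimator has this instability, as a function of $f$.

\begin{remark}\rm
For $\alpha=(1,1)$, the lower bound is attained up to the iterated logarithm. Divide the square into $(N+1)^2$ equal cells, and suppose that each contains at least $cn/N^2$ design points. Apply the retraction of Proposition~\ref{prop:upper} to the array of cell averages, and take the corresponding piecewise constant function. Then $L_n=O(\log N)$. For $f\in\mathcal F$ the retraction fixes the array of values of $f$ at the cell centers, so the Gaussian maximal inequality gives
\[
 \E\|\widehat f_n-f\|\le C\log N\,\Big(N^{-1}+\sigma N\sqrt{\log N/n}\Big).
\]
With $N\asymp(n/\log n)^{1/4}$, the rate is polynomial and $L_n=O(\log n)$.
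\end{remark}

\section{Concluding Remarks}\label{sec:end}

Among the constraints $\partial^\alpha f\ge0$, those treated by Lebair and Shen are the only ones compatible with both consistency and the uniform Lipschitz property. For the others we have shown that the unavoidable loss can be logarithmic or polynomial, and that both behaviors occur in the plane.

Three quantitative questions remain open. The exponent $\gamma$ given by our proofs is small, and we do not know the optimal one. For $\alpha=(1,1)$, our bounds differ by an iterated logarithm. Finally, if $\alpha=(m_1,m_2)\ne(1,1)$ and $\min(m_1,m_2)\in\{1,2\}$, then inequality \eqref{eq:key} is no longer available. The constants still diverge in these cases, but we have not decided whether they grow polynomially.

\end{document}
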